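\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\negl}{\mathrm{negl}}
\allowdisplaybreaks

\begin{document}

\title{Computational versus Bayesian Advantage of Re-Identification in the Multi-Message Shuffle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Re-identification risk in the shuffle model is measured against a Bayes-optimal adversary with unlimited computing power. We ask how much of this risk an efficient adversary can realize. We consider $n$ independent users, each sending a fixed number $m$ of possibly correlated messages from an arbitrary distribution given as an explicit table. For $m=1$, known algorithms for the permanent realize essentially all of the risk.

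For general $m$, suppose that the Bayesian adversary has average success probability $\beta$ on a set of $\alpha n$ targets. We give a polynomial-time attack whose average success probability is $\Omega(\beta(\alpha\beta)^m/\log^{m-1}(2/\beta))$. Equivalently, one efficiently computable number per user bounds the average risk against unbounded adversaries.

We then show that this relation is optimal. Under the Learning Parity with Noise assumption, for every $\eta>0$ there are efficiently samplable populations with Bayesian success probability at least $(1-o(1))\beta$ on which no polynomial-time attack exceeds $n^{\eta}\max\{\beta(\alpha\beta)^m,1/n\}$. This holds for $m\ge3$ and all $\alpha$, and for $m=2$ and $\alpha\le1/2$. In particular, under this assumption and for $m\ge2$, about $n^{1-1/m}$ users, and no more, can be identifiable in principle while efficient attacks on them do little better than guessing.
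\end{abstract}

\section{Introduction}

In the shuffle model, users hand their messages to a shuffler, which publishes them in a random order \cite{prochlo,cheu,erlingsson}. Many of its strongest protocols, for both secure aggregation and differential privacy, have each user send several correlated messages \cite{ikos,balle,ghazi}.

Su, Cheng and Wang \cite{scw} proposed to measure the anonymity of the shuffler by the probability that a Bayes-optimal adversary, who knows the distribution of every user, locates the message of a target. They computed this probability for single messages and identically distributed decoys. They also bounded it by $e^{\varepsilon}/n$ under $\varepsilon$-local differential privacy. In their basic setting the optimal attack sorts likelihood ratios, so computing power plays no role.

This paper studies arbitrary user distributions and several messages per user. Our question is: \emph{if users can be re-identified in principle, how well can they be re-identified in polynomial time?}

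An example shows the difficulty. Suppose that each user splits a known input into $m$ random additive shares. An adversary can list all sets of $m$ messages that sum to the input of the target, but there may be many of them. The Bayesian adversary also uses the fact that the remaining messages must be divided consistently among all other users. This is a weighted exact cover problem. Its solution could conceivably expose everyone while every feasible attack fails. In that case, testing a system against feasible attacks would say nothing about its Bayesian risk.

We show that for fixed $m$ this cannot happen, and we find how large the gap can be. Let the distributions be given as explicit tables. Fix a set of $\alpha n$ targets, and let $\beta$ be the Bayesian success probability averaged over this set. We give a polynomial-time attack whose average success probability is at least
\begin{equation}\label{eq:intro}
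c_m\,\frac{\beta\,(\alpha\beta)^m}{\ln^{m-1}(2/\beta)},
\end{equation}
where $c_m>0$ depends only on $m$. No privacy or regularity assumption is made on the distributions. For example, if a constant fraction of all users can be re-identified in principle, then a constant fraction can be re-identified efficiently.

The attack is simple: it searches the output for short patterns that are characteristic of the target. Even so, under a standard cryptographic assumption, no efficient attack has a substantially better guarantee. The resulting picture is as follows.

\begin{center}
\begin{tabular}{lll}
\hline
Messages & Targets & Best efficient guarantee\\
\hline
$m=1$ & any $\alpha$ & $\beta$ (from \cite{jsv})\\
$m=2$ & $\alpha\le1/2$ & $\max\{\beta(\alpha\beta)^2,1/n\}$\\
$m\ge3$ & any $\alpha$ & $\max\{\beta(\alpha\beta)^m,1/n\}$\\
\hline
\end{tabular}
\end{center}

The last two rows hold up to a factor $n^{\eta}$ for every fixed $\eta>0$, and their hardness direction assumes Learning Parity with Noise (LPN). Thus computational anonymity begins at exactly two messages per user. The hard populations are designed for the purpose, and we do not claim that any deployed protocol has so large a gap.

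The main step in proving \eqref{eq:intro} is a direct product inequality. It bounds the probability that an arbitrary adversary succeeds on $k$ given users at once. We compare the messages of these users with a version of the population in which every user has a Poisson number of copies. The correlation function of that version is supermultiplicative, which lets us drop the exact cover constraint at a cost of $O((n/k)^m)$ per user.

For the converse, we hide the targets among decoys. Every decoy is accompanied by a cryptographic commitment to whether it was sent. An unbounded adversary opens the commitments and removes the decoys, while an efficient one cannot. No single user can compute such a commitment, since each has only polynomially many possible outputs. Instead, the commitment arises in the shuffled output from many independent users.

\textbf{The contributions of this paper are the following.}
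\begin{itemize}
\item We define the \emph{exposure} of a user, an efficiently computable quantity, and give an attack that achieves it up to a factor depending on $m$ (Theorem~\ref{thm:attack}).
\item We bound the Bayesian success probability of every $m$-message population in terms of the average exposure (Theorem~\ref{thm:main}). This gives \eqref{eq:intro}, and it locates the anonymity threshold of the split-and-mix protocol (Corollary~\ref{cor:ikos}).
\item We prove under LPN that \eqref{eq:intro} is optimal in the ranges above (Theorem~\ref{thm:hard}).
\end{itemize}

\section{Background}

\subsection{Re-identification and planted matchings}

Earlier analyses mostly concern one record per user. Besides \cite{scw}, Carey et al.\ \cite{carey} give information-theoretic bounds for an adversary who sees one user's representation and for one who sees all of them. Fan, Wee and Yang \cite{fwy} approximate the posterior of a one-dimensional geometric matching model by local computations, after a global sorting step when the matching is exact.

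With several messages per user, the posterior is a distribution on perfect matchings of a hypergraph. For planted matchings in random hypergraphs, Adomaityte et al.\ \cite{atsz} use the cavity method to predict a discontinuous transition and an algorithmically hard phase. Our attack applies to every population, and our hardness result is a reduction from a standard assumption.

\subsection{Multi-message protocols}

The split-and-mix protocol of Ishai et al.\ \cite{ikos} computes a sum from shuffled additive shares. Its statistical security was sharpened in \cite{balle,ghazi}, and Gasc\'on et al.\ \cite{gascon} study computationally secure variants. These works protect the inputs of the users. Here the input distributions are known, and the secret is the origin of each message.

\subsection{Learning Parity with Noise}

We use the decisional form of LPN \cite{bfkl}, with constant noise and linearly many samples.

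\begin{assumption}[LPN]\label{as:lpn}
Let $d=20\kappa$. Let $\mathbf M\in\F_2^{d\times\kappa}$, $\mathbf s\in\F_2^\kappa$ and $\mathbf u\in\F_2^d$ be uniform, and let $\mathbf e$ have $d$ Bernoulli$(1/12)$ entries, all independent. Circuits of size polynomial in $\kappa$ distinguish $(\mathbf M,\mathbf{Ms}+\mathbf e)$ from $(\mathbf M,\mathbf u)$ only with negligible advantage.
\end{assumption}

Adding further noise shows that the same then holds for every noise rate in $[1/12,1/2]$.

\section{Problem Formulation}

\subsection{Re-identification with several messages}

Let $\Y$ be a finite alphabet. An \emph{$m$-message population} is a list $P_1,\dots,P_n$ of distributions on $\Y^m$. The shuffler destroys the order of a user's messages, so we may assume that each $P_i$ is invariant under permuting coordinates. A user who has fewer than $m$ messages to send pads them with a blank symbol $\bot$.

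\medskip
\noindent\textbf{Game 1} (adversary $\mathcal A$, target $i$).
\begin{enumerate}
\item Each user $j$ independently draws $\boldsymbol y_j\sim P_j$.
\item The $mn$ messages are placed in a uniformly random order, giving a list $\boldsymbol z$. Let $T_j$ be the set of positions of the messages of user $j$.
\item $\mathcal A$ receives the population, $\boldsymbol z$ and $i$, and outputs a position $g_i$.
\item $\mathcal A$ wins if $g_i\in T_i$.
\end{enumerate}

For $m=1$ this is the game of \cite{scw}. For every $m$, a random guess wins with probability $1/n$.

\begin{definition}
For a nonempty target set $A\subseteq[n]$, put $\alpha=|A|/n$ and
\[
\mathsf{Succ}_A(\mathcal A)=\frac1{|A|}\sum_{i\in A}\Pr[g_i\in T_i].
\]
The \emph{Bayesian success probability} is $\beta_A=\max_{\mathcal A}\mathsf{Succ}_A(\mathcal A)$. Following \cite{scw}, the \emph{multiplicative advantage} of $\mathcal A$ is $n\cdot\mathsf{Succ}_A(\mathcal A)$.
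\end{definition}

\subsection{Efficient adversaries}

Throughout, $m$ is fixed and the population is \emph{explicit}: the alphabet is listed, and each $P_i$ is a table of rational numbers. An adversary is efficient if its running time is polynomial in the size of this description. This covers protocols with messages of $O(\log n)$ bits and known probabilities.

Some such restriction is needed. With long messages and only a sampler for each $P_i$, every user could send a commitment to their own name, and the gap would be maximal for a trivial reason.

For one message per user there is no gap. This is a direct consequence of a known algorithm.

\begin{proposition}\label{prop:one}
For $m=1$ and every fixed $\eta>0$, there is an efficient adversary with $\mathsf{Succ}_A\ge(1-\eta)\beta_A$ for all populations and all $A$.
\end{proposition}

\begin{proof}
The posterior probability that $g\in T_i$ is proportional to $P_i(z_g)$ times the permanent of $(P_j(z_v))_{j\ne i,\,v\ne g}$. The permanent of a nonnegative matrix has a fully polynomial randomized approximation scheme \cite{jsv}. Estimate all $n$ products to relative error $\eta/4$, with total failure probability at most $\eta/2$, and choose the largest.
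\end{proof}

\section{An Efficient Attack for Every Population}

\subsection{Scores and exposure}

A \emph{pattern} is a string $c$ over $\Y$. An \emph{occurrence} of $c$ is an ordered tuple of distinct messages whose values spell $c$. For $1\le|c|\le m$, the expected number of occurrences among the messages of user $i$ is
\[
\lambda_i(c)=\frac{m!}{(m-|c|)!}\,\Pr[\boldsymbol y_i\text{ begins with }c].
\]
Set $\lambda_i(c)=0$ for $|c|>m$, and let $\Lambda=\sum_i\lambda_i$. For a pattern of any length, define
\[
\rho(c)=\sum_{\Pi}\ \prod_{I\in\Pi}\Lambda(c_I).
\]
Here $\Pi$ ranges over the set partitions of the coordinates of $c$, and $c_I$ is the restriction of $c$ to $I$. The empty pattern has $\rho=1$. All these functions are invariant under reordering $c$. One may think of $\rho(c)$ as the expected number of occurrences when every user is replaced by a Poisson$(1)$ number of copies.

\begin{property}\label{prop:rho}
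The function $\rho$ satisfies the following.
\begin{enumerate}
\item[(a)] The expected number of occurrences of $c$ among the messages of any fixed set of users is at most $\rho(c)$.
\item[(b)] For a concatenation, $\rho(cc')\ge\rho(c)\rho(c')$.
\item[(c)] For $1\le k\le n$,
\[
\frac1{(mk)!}\sum_{c\in\Y^{mk}}\rho(c)\le e^{2k}\Big(\frac{mn}{k}\Big)^{mk}.
\]
\end{enumerate}
\end{property}

\begin{proof}
(a) Group the coordinates of an occurrence by sender. By independence, a partition $\Pi$ contributes the sum of $\prod_I\lambda_{i_I}(c_I)$ over choices of distinct senders $i_I$. This is at most $\prod_I\Lambda(c_I)$.

(b) Keep only the partitions in which no block meets both $c$ and $c'$.

(c) We have $\sum_{c\in\Y^j}\Lambda(c)/j!=n\binom mj$ for $j\ge1$. The exponential formula gives
\[
\sum_{j\ge0}\frac{x^j}{j!}\sum_{c\in\Y^j}\rho(c)=\exp\big(n((1+x)^m-1)\big).
\]
Take $x=k/(mn)$, so that $(1+x)^m-1\le e^{k/n}-1\le2k/n$, and keep the term $j=mk$.
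\end{proof}

\begin{definition}
The \emph{score} of a nonempty pattern $c$ for user $i$ is $W_i(c)=\lambda_i(c)/\rho(c)\in[0,1]$, with $0/0=0$. For $\boldsymbol y\in\Y^m$, let $W_i^*(\boldsymbol y)$ be the largest score of a nonempty subtuple of $\boldsymbol y$. The \emph{exposure} of user $i$ is
\[
\tau_i=\min\{\tau\ge0:\ \Pr[W_i^*(\boldsymbol y_i)>\tau]\le\tau\}.
\]
We write $\tau_A$ for the average of $\tau_i$ over $i\in A$.
\end{definition}

The minimum exists by right-continuity, and $0<\tau_i\le1$ because $0<W_i^*(\boldsymbol y_i)\le1$ almost surely. Letting $\tau$ increase to $\tau_i$ gives the second inequality in
\begin{equation}\label{eq:tau}
\Pr[W_i^*(\boldsymbol y_i)>\tau_i]\le\tau_i\le\Pr[W_i^*(\boldsymbol y_i)\ge\tau_i].
\end{equation}
There are polynomially many patterns of length at most $m$. Hence the scores, the law of $W_i^*(\boldsymbol y_i)$ and the exposure can all be computed in polynomial time.

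\subsection{The pattern attack}

Let $\mathcal F_i$ be the set of patterns with $W_i(c)\ge\tau_i$. On target $i$, the \emph{pattern attack} $\mathcal A^*$ lists all occurrences in $\boldsymbol z$ of patterns from $\mathcal F_i$. It chooses one occurrence uniformly and outputs a uniform position of that occurrence. If the list is empty, it guesses arbitrarily.

The idea of searching for a condition that the rest of the population meets about once is that of predicate singling out \cite{cohen}.

\begin{theorem}\label{thm:attack}
The pattern attack is efficient. For every population and every user $i$, it wins with probability at least $\tau_i/(3m\cdot m!)$.
\end{theorem}

\begin{proof}
Let $p$ be the probability that the messages of user $i$ contain an occurrence from $\mathcal F_i$. By \eqref{eq:tau}, $p\ge\tau_i$. The number of nonempty ordered subtuples of $m$ messages is at most $R=3\,m!-1$, so $\sum_{c\in\mathcal F_i}\lambda_i(c)\le Rp$.

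Let $Y$ count the listed occurrences that are disjoint from $T_i$. It is independent of $\boldsymbol y_i$. By Property~\ref{prop:rho}(a),
\[
\E Y\le\sum_{c\in\mathcal F_i}\rho(c)\le\frac1{\tau_i}\sum_{c\in\mathcal F_i}\lambda_i(c)\le\frac{Rp}{\tau_i}.
\]
If some listed occurrence meets $T_i$, the attack chooses such an occurrence with probability at least $1/(1+Y)$. It then wins with probability at least $1/m$. By Jensen's inequality, its winning probability is at least
\[
\frac{p}{m(1+Rp/\tau_i)}\ge\frac{\tau_i}{m(R+1)}.\qedhere
\]
\end{proof}

\subsection{Bounding the Bayesian success probability}

\begin{theorem}\label{thm:main}
For every $m\ge1$ there is $c_m'>0$ such that every $m$-message population and every target set $A$ satisfy
\[
\tau_A\ \ge\ c_m'\,\frac{\beta_A\,(\alpha\beta_A)^m}{\ln^{m-1}(2/\beta_A)}.
\]
Consequently, $\mathsf{Succ}_A(\mathcal A^*)$ is at least the quantity \eqref{eq:intro}, with $\beta=\beta_A$ and $c_m=c_m'/(3m\cdot m!)$.
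\end{theorem}

Call $\boldsymbol y\in\Y^m$ \emph{light for $i$} if $W_i^*(\boldsymbol y)\le\tau_i$. By \eqref{eq:tau}, the tuple of user $i$ is light for $i$ except with probability $\tau_i$. For a list $\boldsymbol x$ and a position $v$ in it, define the \emph{load}
\[
w_i(v;\boldsymbol x)=\sum_{T\ni v,\ |T|=m}W_i(\boldsymbol x_T)\,\mathbf 1[\boldsymbol x_T\text{ is light for }i].
\]
The sum is over unordered sets of positions. Deleting other messages from the list cannot increase the load.

The first lemma says that the load of a true message is rarely much larger than $\tau_i$.

\begin{lemma}\label{lem:load}
Let $r\ge1$ be an integer and $L=e\,(m^2r)^{m-1}$. For every user $i$,
\[
\Pr\big[w_i(v;\boldsymbol z)>L\tau_i\text{ for some }v\in T_i\big]\le m\,e^{-r}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:load}. It adapts the moment method for subgraph counts \cite{jor}.

The second lemma is the direct product inequality. Fix any adversary and run it on every target, using the same list $\boldsymbol z$. Let $G_i$ be the event that $g_i\in T_i$, that $\boldsymbol y_i$ is light for $i$, and that $w_i(g_i;\boldsymbol z)\le L\tau_i$.

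\begin{lemma}\label{lem:product}
For every set $B$ of $k\ge1$ users,
\[
\Pr\Big[\bigcap_{i\in B}G_i\Big]\le e^{2k}\Big(\frac{mn}k\Big)^{mk}\prod_{i\in B}L\tau_i.
\]
\end{lemma}

\begin{proof}
Condition on the coins of the adversary and on the values and positions of all messages sent from outside $B$. The remaining $mk$ positions carry a list $\boldsymbol x$, which is a uniform shuffle of the messages of $B$. The guesses are now functions of $\boldsymbol x$.

The conditional probability of a given list $\boldsymbol x$ together with a given partition $(T_i)_{i\in B}$ is
\begin{align*}
\frac1{(mk)!}\prod_{i\in B}m!\,P_i(\boldsymbol x_{T_i})
&=\frac1{(mk)!}\prod_{i\in B}W_i(\boldsymbol x_{T_i})\,\rho(\boldsymbol x_{T_i})\\
&\le\frac{\rho(\boldsymbol x)}{(mk)!}\prod_{i\in B}W_i(\boldsymbol x_{T_i}),
\end{align*}
by Property~\ref{prop:rho}(b). The factor $\rho(\boldsymbol x)$ does not depend on the partition.

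If all $G_i$ occur, then each $g_i$ is a position of $\boldsymbol x$ and $w_i(g_i;\boldsymbol x)\le L\tau_i$. This is a condition on $\boldsymbol x$ alone. Fix a list satisfying it, and sum over the partitions in which every $T_i$ contains $g_i$ and every $\boldsymbol x_{T_i}$ is light for $i$. Dropping the requirement that the $T_i$ be disjoint bounds this sum by
\[
\frac{\rho(\boldsymbol x)}{(mk)!}\prod_{i\in B}w_i(g_i;\boldsymbol x)
\le\frac{\rho(\boldsymbol x)}{(mk)!}\prod_{i\in B}L\tau_i.
\]
Now sum over $\boldsymbol x$ and apply Property~\ref{prop:rho}(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a Bayes-optimal adversary and set $r=\lceil\ln(2m/\beta_A)\rceil$. Put
\[
s=\sum_{i\in A}\tau_i,\qquad k_0=\big(e^3Ls\,(mn)^m\big)^{1/(m+1)}.
\]
Let $X$ be the number of $i\in A$ for which $G_i$ occurs. The sum of $\prod_{i\in B}\tau_i$ over the $k$-element sets $B\subseteq A$ is at most $s^k/k!\le(es/k)^k$. A union bound and Lemma~\ref{lem:product} give
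\[
\Pr[X\ge k]\le\Big(\frac{e^3Ls\,(mn)^m}{k^{m+1}}\Big)^k=\Big(\frac{k_0}k\Big)^{(m+1)k}.
\]
In particular $\Pr[X\ge k]\le\min\{1,(k_0/k)^2\}$, so
\[
\E X\le\int_0^\infty\min\{1,(k_0/x)^2\}\,\mathrm dx=2k_0.
\]

If the adversary wins on target $i$ and $G_i$ fails, then either $\boldsymbol y_i$ is not light or the event of Lemma~\ref{lem:load} occurs. Hence
\[
\beta_A|A|\le2k_0+s+|A|\,me^{-r}\le3k_0+\tfrac12\beta_A|A|.
\]
Here we used $s\le k_0$, which follows from $s\le n$. Thus $\beta_A|A|\le6k_0$, that is,
\[
\tau_A=\frac s{|A|}\ge\frac{\beta_A(\alpha\beta_A)^m}{6^{m+1}e^3m^mL}.
\]
Since $L=O_m(\ln^{m-1}(2/\beta_A))$, the first claim follows. The second follows from Theorem~\ref{thm:attack}.
\end{proof}

\subsection{Case study: split and mix}

Theorem~\ref{thm:main} can be used to prove anonymity against unbounded adversaries, since exposures are often easy to estimate. In the split-and-mix protocol \cite{ikos}, user $i$ holds an element $x_i$ of a finite abelian group $\mathbb G$ and sends a uniform tuple in $\mathbb G^m$ with sum $x_i$. The adversary knows all inputs.

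\begin{corollary}\label{cor:ikos}
Fix $m\ge2$ and let $n\to\infty$. If $|\mathbb G|=o(n^m)$, then $\beta_{[n]}\to0$, uniformly over the inputs. If $|\mathbb G|/n^m\to\infty$ and the inputs are distinct, then an efficient attack has success probability tending to $1$.
\end{corollary}

\begin{proof}
Property~\ref{prop:rho}(b) gives $\rho(c)\ge(mn/|\mathbb G|)^{|c|}$. Any $m-1$ shares of a user are uniform and independent. Therefore $W_i(c)\le n^{-|c|}$ for $|c|<m$, and $W_i(c)\le|\mathbb G|/n^m$ for $|c|=m$. So $\tau_i\le\max\{1/n,|\mathbb G|/n^m\}$, and Theorem~\ref{thm:main} gives the first claim.

A set of $m$ messages that is not the whole tuple of one user has a uniform sum. If the inputs are distinct, $T_i$ is therefore the only such set with sum $x_i$, except with probability $(mn)^m/|\mathbb G|$.
\end{proof}

\section{Tightness Analysis}

\subsection{Main results}

We now show that no efficient attack improves substantially on the better of $\mathcal A^*$ and random guessing.

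\begin{theorem}\label{thm:hard}
Assume LPN, and fix $m\ge2$ and $\eta\in(0,1]$. Let $k=k(n)$ and $a=a(n)$ be integers with $1\le k\le a\le n$, and suppose that $a\le n/2$ if $m=2$. Put $\alpha=a/n$ and $\beta=k/a$.

There is an efficiently samplable random explicit $m$-message population, with at most $n+1$ symbols and a target set $A$ of size $a$, such that:
\begin{enumerate}
\item[(a)] $\E\,\beta_A\ge(1-o(1))\,\beta$;
\item[(b)] every polynomial-size adversary $\mathcal A$ satisfies, for all large $n$,
\[
\E\,\mathsf{Succ}_A(\mathcal A)\le n^{\eta}\max\{\beta(\alpha\beta)^m,\ 1/n\}.
\]
\end{enumerate}
The expectations are over the population, which is given to the adversary.
\end{theorem}

For $m\ge3$ we may take every user as a target. A Bayesian success probability $\beta$ then guarantees an efficient success probability of about $\max\{\beta^{m+1},1/n\}$, and nothing better. Another consequence concerns targets who are almost completely hidden from efficient attacks.

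\begin{corollary}\label{cor:count}
Fix $m\ge2$. If $\beta_A\ge1/2$ and the pattern attack has multiplicative advantage at most $D$ on $A$, then $|A|=O_m(D^{1/m}n^{1-1/m})$.

Conversely, assume LPN and fix $\eta>0$. There are random populations with $|A|=\lfloor n^{1-1/m}\rfloor$ and $\E\,\beta_A=1-o(1)$ on which every efficient attack has expected multiplicative advantage at most $n^{\eta}$ for large $n$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives $D/n=\Omega_m(\alpha^m)$. For the converse, take $k=a=\lfloor n^{1-1/m}\rfloor$ in Theorem~\ref{thm:hard}.
\end{proof}

\subsection{Committed decoys}

The shuffled list is equivalent to the histogram of its non-blank messages. We write $[x]$ for the histogram consisting of one copy of the symbol $x$.

We first describe the helper users abstractly. A \emph{source} consists of an integer vector $v$ and a rate $\lambda$. It adds $Xv$ to the histogram, where the \emph{count} $X$ has mean $\lambda$. Counts of different sources are independent. There are two versions of the construction.
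\begin{itemize}
\item In \emph{version B}, used for $m=2$, the count is Bernoulli$(\lambda)$ if $\lambda<1$, and $\mathrm{Bin}(2\lambda,1/2)$ if $\lambda$ is a positive integer. No other rates occur.
\item In \emph{version P}, used for $m\ge3$, the count is Poisson$(\lambda)$.
\end{itemize}

Let $d=20\kappa$. Let $\mathbf M\in\F_2^{d\times\kappa}$ be uniform and public, with columns $\mathbf a_1,\dots,\mathbf a_\kappa$, and let $\mathbf a_0$ be the all-ones vector. A \emph{gadget} has its own symbols $u_{j,l}$ for $0\le j\le\kappa$, $0\le l\le d$, and $o_l$ for $1\le l\le d$. Its sources are:
\begin{enumerate}
\item \emph{key sources} $[u_{j,d}]$ of rate $\kappa$, for $1\le j\le\kappa$;
\item \emph{noise sources} $[o_l]$ of rate $1/10$, for $1\le l\le d$;
\item \emph{masking sources} of rate $\kappa^8$, with vectors $2[x]$ for each symbol $x$ of the gadget, $[u_{j,0}]$ for each $j$, and
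\[
[u_{j,l-1}]+\mathbf a_j(l)\,[o_l]\pm[u_{j,l}]
\]
for each $j$ and each $l\ge1$. Here $\mathbf a_j(l)\in\{0,1\}$, and the sign is $-$ in version B and $+$ in version P.
\end{enumerate}
A gadget has $O(\kappa^2)$ sources, of total rate $O(\kappa^{10})$. For an integer $b\ge0$, let $\mathcal G_b$ be the sum of their contributions plus $b\,[u_{0,d}]$.

\begin{lemma}\label{lem:gadget}
The following hold in both versions, with probabilities taken over $\mathbf M$ as well.
\begin{enumerate}
\item[(a)] There is a function of $(\mathbf M,\mathcal G_b)$ that, for every $b$, equals $b\bmod2$ except with probability $2^{-\Omega(\kappa)}$.
\item[(b)] Under LPN, every polynomial-size test $\mathcal D$ satisfies
\[
\Pr[\mathcal D(\mathbf M,\mathcal G_0)=1]\le4\Pr[\mathcal D(\mathbf M,\mathcal G_1)=1]+\negl(\kappa).
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:gadget}. The masking sources hide almost everything except the vector $b\,\mathbf a_0+\mathbf{Ms}+\mathbf e$. This is an LPN commitment to $b$, essentially that of \cite{jkpt}. Masking a histogram with tuples of messages that sum to zero is an idea from private summation \cite{gkmps}.

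\subsection{The population}

Set
\[
\kappa=\lceil n^{\eta/(20(m+1))}\rceil,\qquad q=\lfloor n/\kappa^{11}\rfloor,
\]
and let $J$ be a constant with $\kappa^J\ge n$. From now on, implicit constants may depend on $m$ and $\eta$, and $n$ is large.

If $k>q/\kappa^2$, then $\beta(\alpha\beta)^m\ge(k/n)^{m+1}\ge n^{-\eta}$. In this case part (b) of Theorem~\ref{thm:hard} is vacuous, and part (a) holds if users send their own names. We may therefore assume that $k\le q/\kappa^2$. Put
\[
K=\Big\lfloor\min\Big\{\frac qm,\ \frac1\kappa\Big(\frac q{mk}\Big)^m\Big\}\Big\rfloor\ge1.
\]

\textbf{Main users.} There are $q$ symbols called \emph{tags}, and $k$ \emph{main users}. Each main user is independently assigned a uniformly random list of $K$ disjoint $m$-element sets of tags, called its \emph{options}. The lists are public. The user picks one of its options uniformly and sends those $m$ tags.

\textbf{Decoys.} Each tag $t$ has $J$ gadgets, and all gadgets use the same $\mathbf M$. To each gadget of $t$ we attach a \emph{decoy source} of rate $1/\kappa$ with vector $[t]+[u_{0,d}]$. If its count is $b$, the decoy source and its gadget together contribute $b\,[t]+\mathcal G_b$.

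The total rate of all sources is $O(q\kappa^{10})=o(n)$. The numbers of sources and of symbols are also $o(n)$. It remains to realize the sources by users.

\textbf{Realization for $m=2$.} Write the vector of a source as $v=v^+-v^-$, where $v^+$ and $v^-$ are histograms of at most two messages. Assign one user to each Bernoulli trial of its count. This user sends $v^+$ if the trial succeeds and $v^-$ otherwise. These users realize version B exactly, up to a known constant vector.

This takes $o(n)$ users. All remaining users are \emph{idle} and send only blanks. The set $A$ consists of the main users and $a-k$ idle users, which is possible since $a\le n/2$.

\textbf{Realization for $m\ge3$.} Every vector in version P is a histogram of at most three messages. Let all $n'=n-k$ non-main users have the same distribution. Such a user picks each source with probability equal to its rate divided by $n'$ and sends its vector. With the remaining probability it sends only blanks. The set $A$ consists of the main users and any $a-k$ others.

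The counts are now multinomial. Let $\lambda=o(n)$ be the total rate. At an outcome with total count $x$, the likelihood ratio with respect to independent Poisson counts is
\[
\frac{\Pr[\mathrm{Poisson}(n'-\lambda)=n'-x]}{\Pr[\mathrm{Poisson}(n')=n']}=O(1),
\]
by Stirling's formula. So the probability of every event is at most a constant times its probability in version P. We will only need upper bounds on probabilities, and may therefore work with independent sources.

\subsection{Proof of Theorem~\ref{thm:hard}}

\begin{proof}[Part (a)]
An unbounded adversary applies Lemma~\ref{lem:gadget}(a) to every gadget. Except with negligible probability, it learns the parity of every decoy count. It thereby learns the set $S$ of tags that the main users sent an odd number of times. For a main user $i$, it looks for an option of $i$ contained in $S$ and outputs a position holding one of its tags.

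Let $O$ be the option chosen by $i$. Each option of $i$ is marginally a uniform $m$-element set, independent of the at most $mk$ tags sent by the other main users. So the probability that a tag of $O$ is also sent by another main user or by a decoy source is at most $m^2k/q+mJ/\kappa=o(1)$. If this does not happen, then $O\subseteq S$ and every tag of $O$ appears exactly once.

Another option of $i$ is disjoint from $O$. It can lie in $S$ only if all its tags were sent by other main users. The probability that this happens for some option is at most $K(mk/q)^m\le1/\kappa$.

Thus each main user is re-identified with probability $1-o(1)$. The main users form a fraction $\beta$ of $A$.
\end{proof}

\begin{proof}[Part (b)]
Fix the lists of options and a main user $i$. Let $H$ be the histogram produced by all sources and all other main users. All tests below also receive $\mathbf M$, which we omit from the notation. Since $\kappa=n^{\Theta(1)}$, polynomial size and negligibility mean the same in $n$ as in $\kappa$.

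We claim that for every tag $t$ and every polynomial-size test $\mathcal D$,
\begin{equation}\label{eq:step}
\Pr[\mathcal D(H+[t])=1]\le4J\kappa\Pr[\mathcal D(H)=1]+2/n.
\end{equation}
Except with probability $\kappa^{-J}\le1/n$, one of the $J$ decoy sources of $t$ has count zero. Consider any one of these $J$ sources, with count $b$. Let $H'$ be $H$ without this source and its gadget. Given $\mathbf M$, the histogram $H'$ is independent of them and can be sampled efficiently up to negligible error.

In both versions, $\Pr[b=0]\le\kappa\Pr[b=1]$. Lemma~\ref{lem:gadget}(b) therefore gives
\begin{align*}
&\Pr[b=0,\ \mathcal D(H+[t])=1]\\
&\quad=\Pr[b=0]\,\Pr[\mathcal D(H'+[t]+\mathcal G_0)=1]\\
&\quad\le4\kappa\Pr[b=1]\,\Pr[\mathcal D(H'+[t]+\mathcal G_1)=1]+\negl\\
&\quad=4\kappa\Pr[b=1,\ \mathcal D(H)=1]+\negl.
\end{align*}
Summing over the $J$ sources proves \eqref{eq:step}. Because Assumption~\ref{as:lpn} is non-uniform, the negligible term is uniform over tests of a given polynomial size.

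For an option $O$, write $[O]=\sum_{t\in O}[t]$. Apply \eqref{eq:step} once for each tag of $O$, absorbing the remaining tags into the test. This gives
\begin{equation}\label{eq:option}
\Pr[\mathcal D(H+[O])=1]\le(4J\kappa)^m\big(\Pr[\mathcal D(H)=1]+\tfrac2n\big).
\end{equation}

Let $\mathcal D_O$ be the following test. It adds the known constant vector in version B, pads the histogram with blanks to $mn$ messages, and shuffles it. It rejects if padding is impossible. It then runs $\mathcal A$ on target $i$, and accepts if the guessed position holds a tag of $O$.

The options of $i$ are disjoint, so $\sum_O\Pr[\mathcal D_O(H)=1]\le1$. When $i$ sends $O$, the adversary wins with probability at most $\Pr[\mathcal D_O(H+[O])=1]$. Averaging \eqref{eq:option} over the $K$ options bounds its winning probability by
\[
(4J\kappa)^m\Big(\frac1K+\frac2n\Big)
=O\Big(\kappa^{12m+1}\max\Big\{\Big(\frac kn\Big)^m,\frac1n\Big\}\Big).
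\]

Every other target is one of $(1-o(1))n$ identically distributed users. By symmetry, no adversary locates one of its messages with probability above $(1+o(1))/n$. Now average over $A$, and use $k/n=\alpha\beta$ and $\kappa^{12m+1}=o(n^\eta)$.
\end{proof}

\section{Conclusion}

We compared efficient and Bayesian re-identification for explicit populations with a fixed number of messages per user. A Bayesian success probability $\beta$ on $\alpha n$ targets always yields an efficient attack with success probability about $\beta(\alpha\beta)^m$. The same inequality turns the exposures into an efficiently computable bound on the average risk against unbounded adversaries. Under LPN, this guarantee or random guessing is optimal up to a factor $n^\eta$, for $m\ge3$ and for $m=2$ with at most half of the users as targets.

Two questions remain. The first is the case of two messages with every user a target, where our helper users can themselves be attacked. The second is whether the factor $n^\eta$ can be removed, which would show that the exponent is also optimal when $\alpha\beta$ is a small constant.

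\appendix

\subsection{Proof of Lemma~\ref{lem:load}}\label{app:load}

\begin{proof}
The load does not depend on the order of the list, so we index messages by sender and coordinate. Fix a message $v$ of user $i$. Write its load as $w=\sum_{T\ni v}X_T$, where $X_T=W_i(\boldsymbol z_T)\mathbf 1[\boldsymbol z_T\text{ is light for }i]$.

Let $U$ be the set of all messages of a fixed set of users that includes $i$. We first show that
\begin{equation}\label{eq:cond}
\E[w\mid\boldsymbol z_U]\le|U|^{m-1}\tau_i.
\end{equation}
Group the sets $T$ by $C=T\cap U$. Since $v\in C$ and $|C|\le m$, there are at most $|U|^{m-1}$ groups. Fix one, and put $c=\boldsymbol z_C$ and $j=m-|C|$.

If $W_i(c)>\tau_i$, no tuple in the group is light, and the group contributes zero. Otherwise, we use that the messages outside $U$ are independent of $\boldsymbol z_U$. By Property~\ref{prop:rho}(a) and (b), the conditional expectation of the contribution is at most
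\begin{align*}
\frac1{j!}\sum_{c'\in\Y^j}\rho(c')\,W_i(cc')
&\le\frac1{j!\,\rho(c)}\sum_{c'\in\Y^j}\lambda_i(cc')\\
&=\frac{\lambda_i(c)}{\rho(c)}\le\tau_i.
\end{align*}
Here $\rho(c)>0$ because $c$ occurs with positive probability. This proves \eqref{eq:cond}.

For $1\le h\le r$, expand
\[
\E w^h=\sum_{S_1,\dots,S_{h-1}\ni v}\E[X_{S_1}\cdots X_{S_{h-1}}\,w].
\]
In each term, let $U$ consist of all messages of user $i$ and of the users who own a message in one of the $S_l$. Then $|U|\le m^2r$, and $\boldsymbol z_U$ determines every $X_{S_l}$. By \eqref{eq:cond},
\[
\E w^h\le(m^2r)^{m-1}\tau_i\,\E w^{h-1}.
\]
Hence $\E w^r\le(L\tau_i/e)^r$, and Markov's inequality gives $\Pr[w>L\tau_i]\le e^{-r}$. A union bound over the $m$ messages of user $i$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gadget}}\label{app:gadget}

\begin{proof}
Let $S_j$ and $E_l$ be the counts of the key and noise sources, and put $S_0=b$. Then
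\[
\mathcal G_b=h+\sum_vX_v\,v,\quad h=\sum_{j=0}^{\kappa}S_j[u_{j,d}]+\sum_{l=1}^dE_l[o_l],
\]
where $v$ ranges over the masking vectors and $X_v$ are their counts.

Let $\mathbf s=(S_1,\dots,S_\kappa)\bmod2$ and $\mathbf e=(E_1,\dots,E_d)\bmod2$. The vector $\mathbf s$ is uniform in version B, and within total variation distance $\kappa e^{-2\kappa}$ of uniform in version P. The entries of $\mathbf e$ are independent, with mean $1/10$ in version B and $(1-e^{-1/5})/2$ in version P. Both means lie in $[1/12,1/10]$. Define
\[
\mathbf c_b=b\,\mathbf a_0+\mathbf{Ms}+\mathbf e\in\F_2^d.
\]

\textbf{Part (a).} Label $o_l$ by the $l$-th unit vector. Label $u_{j,l}$ by $\mathbf a_j$ with all coordinates after the $l$-th set to zero. Extend the labels additively to a map from integer vectors to $\F_2^d$. Every masking vector maps to zero, so $\mathcal G_b$ maps to $\mathbf c_b$.

For each nonzero $\mathbf s'$, the vector $\mathbf{Ms}'$ is uniform. By Hoeffding's inequality and a union bound, $\mathbf a_0$ has Hamming distance more than $0.3d$ from the column space of $\mathbf M$, except with probability $2^\kappa e^{-0.08d}=2^{-\Omega(\kappa)}$. Also $\mathbf e$ has weight at most $0.15d$, except with probability $2^{-\Omega(\kappa)}$. When both hold, $b$ is even if and only if $\mathbf c_b$ is within distance $0.15d$ of the column space.

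\textbf{Part (b).} Let $b\in\{0,1\}$. For $\mathbf c\in\{0,1\}^d$, define
\[
\mathsf{Sim}(\mathbf c)=\sum_l\mathbf c(l)[o_l]+\sum_vX_v\,v.
\]
Given $\mathbf M$ and $\mathbf c$, this can be sampled efficiently up to negligible error. We compare $\mathcal G_b$ with $\mathsf{Sim}(\mathbf c_b)$.

Except with probability $2^{-\Omega(\kappa)}$, all $S_j$ and $E_l$ are at most $3\kappa$. Condition on $\mathbf M$ and on such counts. For a fixed $j$, consider the vector $[u_{j,0}]$ and the $d$ vectors $[u_{j,l-1}]+\mathbf a_j(l)[o_l]\pm[u_{j,l}]$. Modulo $2$, their sum is $[u_{j,d}]+\sum_l\mathbf a_j(l)[o_l]$.

Start from $h-\sum_l\mathbf c_b(l)[o_l]$, and subtract these $d+1$ vectors for every $j$ with $S_j$ odd. Every entry of the result is even and has absolute value at most $4\kappa$. So the result is an integer combination of the vectors $2[x]$, and we obtain
\[
\mathcal G_b=\sum_l\mathbf c_b(l)[o_l]+\sum_v(X_v+t_v)\,v.
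\]
The $t_v$ are integers with $|t_v|\le2\kappa$, and they do not depend on the masking counts.

Let $p$ be the probability mass function of a masking count, whose mean is $\lambda=\kappa^8$. The ratio $p(x+1)/p(x)$ equals $(2\lambda-x)/(x+1)$ in version B and $\lambda/(x+1)$ in version P. For $|x-\lambda|\le2\kappa^{4.5}$, both are $1+O(\kappa^{-3.5})$.

Except with probability $2^{-\Omega(\kappa)}$, all $O(\kappa^2)$ masking counts are within $\kappa^{4.5}$ of $\lambda$. Shifting such a vector of counts by $(t_v)$ or by $(-t_v)$ changes its probability by a factor
\[
\exp\big(O(\kappa^2\cdot\kappa\cdot\kappa^{-3.5})\big)=1+o(1).
\]
We now remove the conditioning. For large $\kappa$, the acceptance probabilities of any test on $(\mathbf M,\mathcal G_b)$ and on $(\mathbf M,\mathsf{Sim}(\mathbf c_b))$ are each at most twice the other plus $2^{-\Omega(\kappa)}$.

By Assumption~\ref{as:lpn}, both $(\mathbf M,\mathbf c_0)$ and $(\mathbf M,\mathbf c_1)$ are indistinguishable from uniform. Therefore
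\begin{align*}
\Pr[\mathcal D(\mathbf M,\mathcal G_0)=1]
&\le2\Pr[\mathcal D(\mathbf M,\mathsf{Sim}(\mathbf c_0))=1]+\negl\\
&\le2\Pr[\mathcal D(\mathbf M,\mathsf{Sim}(\mathbf c_1))=1]+\negl\\
&\le4\Pr[\mathcal D(\mathbf M,\mathcal G_1)=1]+\negl.\qedhere
\end{align*}
\end{proof}

\end{document}
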